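# Optimal Testing of Independence of Infinite Dimensional Random Elements: A Square-Root Density Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ and $Y$ be norm bounded random elements of an infinite dimensional Hilbert space. Bhar and Dhar (2023) proposed to test their independence by comparing, over all directions $l_1,l_2$, the joint density of $(\langle l_1,X\rangle,\langle l_2,Y\rangle)$ with the product of its marginals. We determine how small a difference between these densities can be detected. If the difference has smoothness $\beta$, the minimax separation is $n^{-\beta/(2\beta+4)}$ in sup-norm. In $L_p$ norm it is $n^{-\beta/(2\beta+4-4/\max(p,2))}$, provided $\beta\ge 2/p$ when $p>2$. These are the exponents of a four dimensional problem, and one permutation test attains all of them without logarithmic loss. The same test is optimal up to a logarithmic factor for each individual copula that agrees with independence near the boundary. It also attains the minimax sup-norm rate for Gaussian processes with polynomially decaying eigenvalues, which is $n^{-\beta/(2\beta+3)}$ for Brownian motions. In contrast, at every polynomial separation, a $U$-statistic of fixed order retains its null behaviour under some alternative.

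## 1 Introduction

### 1.1 Key Ideas and Literature Review

The standard tools for testing independence of functional data are distance covariance (Székely et al., 2007; Lyons, 2013), the Hilbert–Schmidt independence criterion (HSIC; Gretton et al., 2007) and random projections (Cuesta-Albertos et al., 2006). Bhar and Dhar (2023) suggested searching over all projections for the largest sup-norm gap between a joint density and the product of its marginals. They left the $L_p$ version for future work. The basic question behind their proposal is how much a search over infinitely many dimensions costs, and whether it gains anything over the standard tools.

Minimax rates for independence testing are known in Euclidean spaces (Albert et al., 2022; Kim et al., 2022) and in some infinite product spaces (Berrett et al., 2021). Those results assume smoothness on the whole sample space. Here only one unknown two dimensional projection is assumed to be regular.

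The closest work concerns uniform convergence over projections. Niles-Weed and Rigollet (2022) and Bartl and Mendelson (2023) treat Euclidean data, and Boedihardjo (2024) and Han et al. (2024) treat Hilbert spaces. For bounded data, Boedihardjo bounds the empirical 1-Wasserstein error of all planar projections by $C n^{-1/2}\log n$. After smoothing, this gives our upper bound for $p=1$ up to logarithms. In sup-norm it gives only the exponent $\beta/(2\beta+6)$. Our criterion is also related to Gaussian smoothed divergences (Goldfeld et al., 2020) and to max-sliced mutual information (Tsur et al., 2023).

### 1.2 Contributions

First, we show that a Gaussian kernel estimator with bandwidth $h$ has squared Hellinger deviation $O(1/(nh^2))$ from its mean, simultaneously over all pairs of directions (Theorem 2.1). This is the usual order for a single pair. The only assumption is that the data are norm bounded.

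Second, we find the minimax separation in sup-norm and in $L_p$ norm, and attain it with one test of guaranteed finite sample level (Theorems 3.1 and 3.3). This is the main result.

Third, we determine, up to a logarithmic factor, the sample size needed to detect an individual pattern of dependence, which may be singular (Theorem 3.2).

Fourth, we show that the search over directions cannot be replaced by a $U$-statistic of fixed order, whatever its kernel (Theorem 4.2).

### 1.3 Challenges

The unit sphere has no finite net, and a Lipschitz bound ignores the small variance of a kernel estimator. We let half of the variance of the Gaussian kernel come from a random perturbation of the direction. The other half is written as a mixture of rectangles, which reduces the problem to contingency tables. Perturbing a linear functional in this way is a device from PAC-Bayesian theory (Langford and Shawe-Taylor, 2002; Catoni, 2007).

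For the lower bounds, a prescribed bivariate law must be planted exactly as a projection of bounded data. We use one block of coordinates and one random sign vector for each spatial scale. The argument is based on the second moment method (Ingster and Suslina, 2003). Hidden direction constructions with Gaussian noise appear in Diakonikolas et al. (2017) and Niles-Weed and Rigollet (2022).

### 1.4 Applications

The simulations of Bhar and Dhar use Brownian and fractional Brownian motions, which are not norm bounded. Theorem 4.1 gives the minimax sup-norm rate for such processes. The same test attains it without knowledge of the Hurst index.

### 1.5 Organization of the Article

Section 2 defines the criterion and the test. Section 3 contains the finite sample results, and Section 4 treats Gaussian processes and $U$-statistics. Section 5 lists what remains open. All proofs are in Section 6.

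## 2 Methodology

Let $\mathcal H$ be a real separable Hilbert space of infinite dimension, with closed unit ball $B$. We observe i.i.d. copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)\sim P$. We call $P$ *bounded* if $P(B\times B)=1$. Other norm bounds reduce to this one by scaling.

The symbol $l=(l_1,l_2)$ always denotes a pair of unit vectors, and $P_l$ is the law of $(\langle l_1,X\rangle,\langle l_2,Y\rangle)$. A superscript $0$ on a law or density denotes the product of its two marginals. We write $\varphi_h$ for the $N(0,h^2)$ density and $\phi_h=\varphi_h\otimes\varphi_h$. Positive constants $c,C$ may change from line to line.

### 2.1 Proposed Criterion for Independence

The criterion of Bhar and Dhar is $T=\sup_l\|P_l-P_l^0\|_\infty$. Here the norm is the essential supremum of the absolute density, taken to be infinite if there is no density. We use a different criterion. For a law $Q$ on $\mathbb R^2$, put

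$$H_h(Q)=\Big\|\sqrt{Q*\phi_h}-\sqrt{Q^0*\phi_h}\Big\|_2,\qquad \tau(Q)=\sup_{0<h\le1}h\,H_h(Q),$$

and let $\tau(P)=\sup_l\tau(P_l)\le\sqrt2$. Convolution contracts the Hellinger distance, so $H_h(Q)$ is nonincreasing in $h$.

**Proposition 2.1.** *If $X$ and $Y$ are independent, then $\tau(P)=T=0$. Otherwise $\tau(P)>0$ and $T=\infty$.*

**Remark 2.1.** Thus $T$ cannot be rescaled into a measure of association, and there are no local alternatives with $0<T<\infty$. Also, $\langle e_k,X\rangle\to0$ along every orthonormal sequence, so the projected densities are never bounded uniformly in $l$. For these reasons our conditions will concern a single, unknown pair of directions.

### 2.2 Formulation of Test Statistic

Let $\hat P$ be the empirical law, $\hat f_{l,h}=\hat P_l*\phi_h$ the kernel estimator, and $f_{l,h}=P_l*\phi_h$ its mean. For $q\in\{2,\infty\}$ define

$$S_q(h)=\sup_l\Big\|\sqrt{\hat f_{l,h}}-\sqrt{\hat f^{\,0}_{l,h}}\Big\|_q .$$

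Apart from the square roots, $S_\infty(h)$ is the statistic of Bhar and Dhar with a Gaussian kernel and unrestricted directions.

Let $\hat p_{q,j}$ be the fraction of permutations of $Y_1,\dots,Y_n$ for which $S_q(2^{-j})$ is at least its observed value. The proposed test $\Psi$ rejects independence if

$$\hat p_{q,j}\le\alpha\,2^{-j-2}\quad\text{for some } q\in\{2,\infty\}\text{ and } j\ge0 .$$

Only finitely many $j$ matter, since $\hat p_{q,j}\ge1/n!$. The analysis of $\Psi$ rests on the following inequality.

**Theorem 2.1.** *There is an absolute constant $C$ such that the following hold for all $0<h\le1$ and $x>0$.*

*(a) If $P$ is bounded, then with probability at least $1-e^{-x}$,*

$$\sup_l\Big\|\sqrt{\hat f_{l,h}}-\sqrt{f_{l,h}}\Big\|_2^2\le C\,\frac{h^{-2}+x}{n}.$$

*(b) Fix a sample in $B\times B$ and permute its second coordinates uniformly at random. With probability at least $1-e^{-x}$, the permuted sample satisfies $S_2(h)^2\le C(h^{-2}+x)/n$.*

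## 3 Finite Sample Level and Power Study

Fix $\alpha,\delta>0$ with $\alpha+\delta<1$. A test *detects* a class of laws if it has level $\alpha$ under independence and power at least $1-\delta$ at every member of the class.

### 3.1 Level and Power

**Theorem 3.1.** *The test $\Psi$ has level $\alpha$ whenever $X$ and $Y$ are independent. For an absolute constant $C$, it detects the class of all bounded $P$ with*

$$n\,\tau(P)^2\ge C\log\frac4{\alpha\delta}.$$

### 3.2 Sample Size for a Given Pattern of Dependence

Fix $0<a<1/2$. Let $\mathcal Q_a$ consist of the laws $Q\ne Q^0$ whose marginals are uniform on $[-\frac12,\frac12]$ and for which $Q-Q^0$ is supported in $[-a,a]^2$. No density is required. Every non-product copula gives such a law when it is rescaled to the inner square. Put

$$\Lambda(Q)=\int_0^1\|(Q-Q^0)*\phi_h\|_2\,dh .$$

Let $n^*(Q)$ be the least $n$ for which some test detects the class of bounded $P$ having $P_l=Q$ for some $l$. This test is allowed to depend on $Q$.

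**Theorem 3.2.** *There are constants, depending only on $a,\alpha,\delta$, such that for every $Q\in\mathcal Q_a$,*

$$\frac{c'}{\tau(Q)^2\log^3(e/\tau(Q))}\ \le\ \frac{c}{\Lambda(Q)^2}\ \le\ n^*(Q)\ \le\ \frac{C}{\tau(Q)^2}.$$

*The upper bound is attained by $\Psi$, which does not use $Q$.*

**Remark 3.1.** With known directions, the required sample size is of the order of the inverse squared Hellinger distance between $Q$ and $Q^0$. With unknown directions it is, up to the logarithm, $\inf_{h\le 1} h^{-2}H_h(Q)^{-2}$. So using a pattern at resolution $h$ multiplies the sample size by $h^{-2}$.

If $Q$ has a density bounded by $L$, then $\Lambda(Q)\le2\sqrt L\int_0^1H_h(Q)\,dh$. The bounds then agree up to constants whenever one dyadic scale carries a fixed fraction of this integral.

### 3.3 Minimax Separation in Sup-norm and $L_p$ Norm

Let $1\le p\le\infty$, $\beta>0$, $L\ge2$, $\rho>0$ and $m=\lfloor\beta\rfloor+1$. Consider the following conditions on a pair $l$.

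(A1) $P_l$ has a density $f$, and both $f$ and $f^0$ are bounded by $L$.

(A2) The difference $\Delta=f-f^0$ satisfies, for all $v\in\mathbb R^2$,

$$\Big\|\sum_{k=0}^m(-1)^k\binom mk\Delta(\cdot+kv)\Big\|_p\le L|v|^\beta .$$

(A3) $\|\Delta\|_p\ge\rho$.

Condition (A2) is the usual Nikolskii smoothness of order $\beta$, which is Hölder–Zygmund smoothness when $p=\infty$. Let $\mathcal A(\rho)$ be the class of bounded $P$ for which some $l$ satisfies (A1)–(A3).

**Theorem 3.3.** *Suppose that $p\le2$ or $\beta\ge2/p$, and let*

$$\rho_n=n^{-\beta/(2\beta+4-4/\max(p,2))}.$$

*There are $c,C$, depending only on $p,\beta,L,\alpha,\delta$, such that for every $n$ the test $\Psi$ detects $\mathcal A(C\rho_n)$ and no test detects $\mathcal A(c\rho_n)$.*

**Remark 3.2.** The classical exponent for nonparametric testing in dimension $d$ is $\beta/(2\beta+d-d/\max(p,2))$; see Ingster and Suslina (2003). Known directions correspond to $d=2$, and Theorem 3.3 corresponds to $d=4$. The search over the two infinite dimensional spheres therefore costs exactly two dimensions. Unlike in the classical problem, there is no logarithm at $p=\infty$ and no price for adaptation to $\beta$.

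## 4 Asymptotic Power Study

### 4.1 Gaussian Processes

Let $\mu_1,\mu_2$ be centred Gaussian laws on $\mathcal H$ whose covariance eigenvalues satisfy $\lambda_j\asymp j^{-\kappa}$, where $\kappa>1$. Let $\mathcal G(\rho)$ be the class of laws with marginals $\mu_1,\mu_2$ for which some $l$ satisfies (A1)–(A3) with $p=\infty$. The joint law need not be Gaussian.

**Theorem 4.1.** *Let $L$ be sufficiently large, and put*

$$\rho_n=n^{-\beta/(2\beta+2+2/\kappa)}.$$

*There are $c,C$ such that, for all large $n$, the test $\Psi$ detects $\mathcal G(C\rho_n)$ and no test detects $\mathcal G(c\rho_n)$. The lower bound holds even if the marginals are known.*

**Remark 4.1.** Fractional Brownian motion with Hurst index $\mathsf H$ has $\kappa=2\mathsf H+1$ (Bronski, 2003). For two Brownian motions the rate is $n^{-\beta/(2\beta+3)}$. As $\mathsf H$ decreases to $0$, the exponent tends to that of Theorem 3.3.

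### 4.2 Comparison with Distance and Kernel Statistics

**Theorem 4.2.** *Fix $p,\beta,L$, an integer $k$ and $\theta>0$. There are $c,C$ such that, for every large $n$, some bounded product law $P_0$ has the following property. For every $U$-statistic of order $k$ with kernel in $L_2(P_0^{\otimes k})$, there is $P\in\mathcal A(cn^{-\theta})$ such that the values $U_0$ and $U_1$ of the statistic under $P_0$ and $P$ can be coupled with*

$$\mathbb E(U_1-U_0)^2\le Cn^{-\theta}\operatorname{Var}U_0 .$$

**Remark 4.2.** The kernel may depend on $n$. Hence the theorem covers $V$-statistics, including squared distance covariance and HSIC with any bounded, nonrandom kernels. Suppose that the standardized statistic has a continuous limit law under $P_0$, and that its critical value tends to the upper $\alpha$ quantile of this law. Then its power against $P$ tends to $\alpha$. If $\theta$ is smaller than the exponent in Theorem 3.3, the power of $\Psi$ against the same $P$ tends to one.

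## 5 Concluding Remarks

After a square-root transformation and permutation calibration, the comparison of projected densities gives a minimax optimal test. Three questions remain. We do not know the exact logarithmic factor in Theorem 3.2. Its lower bound is not proved for arbitrary marginals, or for dependence reaching the boundary of the square. Finally, the results concern sample size only. The supremum defining $S_q(h)$ is a finite dimensional optimization over the span of the data, but we give no polynomial time algorithm for it.

## 6 Appendix A: Technical Details

**Proof of Proposition 2.1:** Independence gives $P_l=P_l^0$ for all $l$. Conversely, $\tau(P)=0$ gives $P_l*\phi_1=P_l^0*\phi_1$ for all $l$, so the characteristic function of $(X,Y)$ factorizes.

Suppose that $X$ and $Y$ are dependent. Choose $l$ and a continuous, compactly supported $\psi$ with $\|\psi\|_1=1$ and $b=\int\psi\,d(P_l-P_l^0)>0$. Take an orthonormal sequence $(e_k)$ orthogonal to $l_1,l_2$. For $0<\epsilon<1$ put $l_i^k=\epsilon l_i+\sqrt{1-\epsilon^2}\,e_k$. By dominated convergence,

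$$\epsilon^2T\ge\int\psi(z/\epsilon)\,d(P_{l^k}-P^0_{l^k})(z)\longrightarrow b .$$

Letting $\epsilon\to0$ gives $T=\infty$. $\square$

Two lemmas prepare the proof of Theorem 2.1. For probability vectors write $\mathsf h(a,a')=\sum_i(\sqrt{a_i}-\sqrt{a_i'})^2$. Recall that $\mathsf h(a,a')\le \mathrm{KL}(a\|a')$, where KL is relative entropy.

**Lemma 6.1.** *(a) If $\hat a$ is the empirical distribution of $n$ independent draws from a distribution $a$ on $k$ categories, then $\mathbb E e^{n\mathsf h(\hat a,a)/4}\le2^{k-1}$.*

*(b) Match $n$ row labels, taking at most $r$ values, with $n$ column labels, taking at most $k$ values, by a uniform random permutation. The resulting table $\hat a$ of relative frequencies satisfies $\mathbb E e^{n\mathsf h(\hat a,\hat a^0)/4}\le2^{(r-1)(k-1)}$.*

**Proof of Lemma 6.1:** Theorem I.3 of Agrawal (2020) states that $\mathbb E e^{tn\mathrm{KL}(\hat a\|a)}\le(1-t)^{-(k-1)}$ for $0\le t<1$. In particular,

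$$\mathbb E e^{n\mathrm{KL}(\hat a\|a)/2}\le2^{k-1},\tag{6.1}$$

which gives (a). The expectation of a convex function of the sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4, whose proof applies to vectors). So (6.1) also holds for sampling without replacement.

For (b), discard empty rows. Let row $i$ have $n_i$ items and column distribution $a_i$. Let rows $i,\dots,r$ together have $N_i$ items and column distribution $\bar a_i$. The chain rule gives

$$n\,\mathrm{KL}(\hat a\|\hat a^0)=\sum_{i<r}G_i,\qquad G_i=n_i\mathrm{KL}(a_i\|\bar a_i)+N_{i+1}\mathrm{KL}(\bar a_{i+1}\|\bar a_i).$$

Given the rows before $i$, each of $a_i$ and $\bar a_{i+1}$ is the empirical distribution of a sample without replacement from a population with distribution $\bar a_i$. By Cauchy–Schwarz and (6.1), the conditional expectation of $e^{G_i/4}$ is at most $2^{k-1}$. Successive conditioning proves (b). $\square$

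Say that a set $\mathcal K\subset\mathcal H$ has *cost at most $D$* at bandwidth $h$ if there are an orthonormal basis $(e_j)$, a number $t>0$ and numbers $\gamma_j\in(0,t^2]$ such that

$$v(x):=\sum_j\gamma_j\langle x,e_j\rangle^2\le\frac{h^2}2\ \text{ on }\mathcal K,\qquad \frac1{2t^2}+\frac12\sum_j\log\frac{t^2}{\gamma_j}\le D .$$

The ball $B$ has cost at most $h^{-2}$, as is seen by taking $\gamma_j=t^2=h^2/2$.

**Lemma 6.2.** *Let $\mathcal K_1,\mathcal K_2$ have cost at most $D$ at bandwidth $h$. There are functions $F^i_W:\mathcal K_i\to\mathbb R$, indexed by a parameter $W$, and for each $l$ a law of $W$ with expectation $\mathbb E_l$, with the following properties.*

*(i) Under this law, for fixed $x_i\in\mathcal K_i$, the variables $F^1_W(x_1)$ and $F^2_W(x_2)$ are independent, and $F^i_W(x_i)\sim N(\langle l_i,x_i\rangle,h^2/2)$.*

*(ii) Let $G(W)$ be a bounded measurable function of $W$ and of the random sample or permutation, with $\mathbb E e^{G(W)}\le1$ for each fixed $W$. Then $\sup_l\mathbb E_lG(W)\le2D+x$ with probability at least $1-e^{-x}$.*

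**Proof of Lemma 6.2:** For one set $\mathcal K$ and a real sequence $W=(W_0,W_1,\dots)$, put

$$F_W(x)=W_0\sqrt{h^2/2-v(x)}+\sum_{j\ge1}W_j\langle x,e_j\rangle,$$

with value $0$ if the series diverges. For a unit vector $u$, let $\pi_u$ be the product law with $W_0\sim N(0,1)$ and $W_j\sim N(\langle u,e_j\rangle,\gamma_j)$. Under $\pi_u$ the series converges almost surely for each $x$, and $F_W(x)\sim N(\langle u,x\rangle,h^2/2)$.

Let $\pi$ be the product law with $W_0\sim N(0,1)$ and $W_j\sim N(0,t^2)$. Then

$$\mathrm{KL}(\pi_u\|\pi)=\frac12\sum_j\Big(\log\frac{t^2}{\gamma_j}+\frac{\gamma_j+\langle u,e_j\rangle^2}{t^2}-1\Big)\le D .$$

Carry out this construction independently for the two sets, which gives (i). Let $\Pi$ be the product of the two reference laws $\pi$. The variational inequality for relative entropy gives, for all $l$,

$$\mathbb E_lG\le2D+\log\int e^G\,d\Pi .$$

The integral has expectation at most one, so Markov's inequality gives (ii). $\square$

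**Proof of Theorem 2.1:** For (a), put $(\mu,\mu')=(\hat P,P)$. For (b), let $\mu$ be the empirical law of the permuted sample and $\mu'=\mu^0$. Write $g=\mu_l*\phi_h$ and $g'=\mu'_l*\phi_h$. We use Lemma 6.2 with $\mathcal K_1=\mathcal K_2=B$.

*Step 1: rectangles.* For $z\in\mathbb R^2$ and $r\in(0,\infty)^2$, let $R(z,r)=\prod_{i=1}^2[z_i-r_i,z_i+r_i)$. Let $a$ and $a'$ be the masses that $\mu$ and $\mu'$ give to the set

$$\{(x_1,x_2):(F_W^1(x_1),F_W^2(x_2))\in R(z,r)\}.$$

Put $e_W(z,r)=(\sqrt a-\sqrt{a'})^2$.

The measure $\Gamma_1(dr)=-\varphi'_{h/\sqrt2}(r)\,dr$ on $(0,\infty)$ satisfies

$$\Gamma_1([|u|,\infty))=\varphi_{h/\sqrt2}(u),\qquad\int r^k\,\Gamma_1(dr)=C_kh^{k-1}\quad(k\ge0).\tag{6.2}$$

With $\Gamma=\Gamma_1\otimes\Gamma_1$, Lemma 6.2(i) gives $g(z)=\mathbb E_l\int a\,d\Gamma$ and $g'(z)=\mathbb E_l\int a'\,d\Gamma$. For any weight $V(r)>0$, Cauchy–Schwarz therefore gives, at each $z$,

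$$(\sqrt g-\sqrt{g'})^2\le\frac{(g-g')^2}{g+g'}\le\frac{2}{g+g'}\Big(\mathbb E_l\int\frac{a+a'}V\,d\Gamma\Big)\Big(\mathbb E_l\int Ve_W\,d\Gamma\Big).\tag{6.3}$$

*Step 2: decay in $z$.* Take $V(r)=(1+r_1^2)(1+r_2^2)$. Let $|s|\le1$, $y\in\mathbb R$ and $F\sim N(s,h^2/2)$. By (6.2),

$$\mathbb E\int\frac{1\{|y-F|\le r\}}{1+r^2}\,\Gamma_1(dr)\le\mathbb E\frac{\varphi_{h/\sqrt2}(y-F)}{1+(y-F)^2}=\varphi_h(y-s)\,\mathbb E\frac1{1+\zeta^2},$$

where $\zeta\sim N((y-s)/2,h^2/4)$. We have $1+y^2/4\le2(1+\zeta^2)(1+(\zeta-y/2)^2)$ and $\mathbb E(\zeta-y/2)^2\le1/2$. So the last expectation is at most $12/(1+y^2)$.

Apply this in both coordinates and integrate against $\mu+\mu'$. The first bracket in (6.3) is then at most $144(g+g')/V(z)$. Consequently,

$$\|\sqrt g-\sqrt{g'}\|_2^2\le C\,\mathbb E_l\sum_{k\in\mathbb Z^2}\frac1{V(k)}\int V(r)\int_{k+[0,1)^2}e_W(z,r)\,dz\,\Gamma(dr).\tag{6.4}$$

*Step 3: tables.* For $u\in[0,2r_1)\times[0,2r_2)$, let $J_W(k,r,u)$ be the sum of $e_W(z,r)$ over

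$$z\in(u+2r_1\mathbb Z\times2r_2\mathbb Z)\cap(k+[0,1)^2).$$

The innermost integral in (6.4) equals $\int J_W(k,r,u)\,du$. The rectangles in this sum are disjoint and form a grid of at most $N_r=\prod_i(1+1/(2r_i))$ cells. Add one category for their complement in case (a), and one row and one column in case (b). Lemma 6.1 gives, for fixed $W,k,r,u$,

$$\mathbb E e^{nJ_W/4}\le2^{N_r}.$$

Let $M$ be the measure $V(k)^{-1}V(r)\,du\,\Gamma(dr)$ on triples $(k,r,u)$. By (6.2), its total mass satisfies $|M|\le C$, and $\int N_r\,dM\le Ch^{-2}$. By Jensen's inequality,

$$G(W)=\frac1{|M|}\int\Big(\frac n4J_W-N_r\log2\Big)dM$$

satisfies $\mathbb Ee^{G(W)}\le1$. Lemma 6.2(ii) now gives $n\sup_l\mathbb E_l\int J_W\,dM\le C(h^{-2}+x)$ with probability at least $1-e^{-x}$. Inserting this in (6.4) proves both assertions. $\square$

**Proof of Theorem 3.1:** Under independence each $\hat p_{q,j}$ is a valid $p$-value, and the thresholds sum to $\alpha$. This proves the claim about the level.

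Since $H_h$ is nonincreasing, there are $l$ and $h=2^{-j}$ with $hH_h(P_l)\ge\tau(P)/4$. Hellinger distance contracts under marginalization and is subadditive over products. Hence the distance between $\hat f^{\,0}_{l,h}$ and $f^0_{l,h}$ is at most twice that between $\hat f_{l,h}$ and $f_{l,h}$. By Theorem 2.1(a), with probability at least $1-\delta$,

$$hS_2(h)\ge\tau(P)/4-C\sqrt{\log(e/\delta)/n}.$$

Apply Theorem 2.1(b) with $x=\log(2^{j+2}/\alpha)\le h^{-2}\log(4/\alpha)$. It shows that $\Psi$ rejects whenever $hS_2(h)>C\sqrt{\log(4/\alpha)/n}$. The result follows. $\square$

The next lemma underlies the lower bounds. A *key* $w=(w^1,w^2)$ is a pair of sign sequences, each divided into consecutive blocks $I_1,I_2,\dots$ of lengths $d_1,d_2,\dots$. Two keys are *far at level $j$* if, in each of the two sequences, they differ in at least $d_j/4$ places of $I_j$. For independent uniform keys, Hoeffding's inequality shows that this fails with probability at most $2e^{-d_j/8}$.

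**Lemma 6.3.** *There are $A\ge1$ and $c_0>0$, depending only on $\alpha,\delta$, with the following property. Let $K_j\ge0$, with $nK_1\le c_0$, and put*

$$d_j=\lceil8(nK_{j+1}+j+A)\rceil .\tag{6.5}$$

*Suppose that the probability laws $P_w=(1+g_w)P_0$, with $g_w$ uniformly bounded, satisfy*

$$K(w,w'):=\int g_wg_{w'}\,dP_0\le K_j$$

*whenever $w,w'$ are far at level $j$. Then the total variation distance between $\mathbb E_wP_w^{\otimes n}$ and $P_0^{\otimes n}$ is at most $(1-\alpha-\delta)/2$. In particular, no test of level $\alpha$ at $P_0$ has power $1-\delta$ at every $P_w$.*

**Proof of Lemma 6.3:** Almost surely, independent uniform keys are far at some level. If the first such level is $j+1$, they are not far at level $j$. So the chi-square divergence of the mixture satisfies

$$1+\chi^2=\mathbb E(1+K(w,w'))^n\le e^{nK_1}+\sum_{j\ge1}2e^{-d_j/8}e^{nK_{j+1}}\le e^{c_0}+2e^{-A}.$$

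Total variation is at most $\sqrt{\chi^2}/2$. Choose $A$ large and $c_0$ small. $\square$

**Proof of Theorem 3.2:** The upper bound follows from Theorem 3.1. Write $\Delta=Q-Q^0$, $\Lambda=\Lambda(Q)$, $\tau=\tau(Q)$ and $b=(1/2-a)/4$. In Steps 1–3 we show that detection is impossible if $n\Lambda^2\le c$.

*Step 1: block lengths.* Let $h_j=h_02^{-j}$, with $h_0\le1$ to be chosen. Put

$$K_j=\frac1{4\pi^2}\int|\hat\Delta(\omega)|^2\Big(1+\frac{h_j^2|\omega|^2}{12}\Big)^{-2}d\omega,$$

where $\hat\Delta$ is the Fourier transform, and define $d_j\ge16$ by (6.5).

For $y\ge0$ we have $(1+y/12)^{-2}\le C\sum_{k\ge0}16^{-k}e^{-y/4^k}$, as is seen by keeping the first term with $4^k\ge y$. By Plancherel's theorem,

$$\sqrt{K_j}\le C\sum_{k\ge0}4^{-k}\|\Delta*\phi_{h_{j+k}}\|_2 .$$

Since $\|\Delta*\phi_h\|_2$ is nonincreasing in $h$, it follows that $\sum_jh_j\sqrt{K_j}\le C\Lambda$. Hence

$$\sum_jh_j\sqrt{d_j}\le C\sqrt n\,\Lambda+Ch_0\sqrt A,\qquad nK_1\le Cn\Lambda^2/h_0^2 .$$

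Choose first $h_0$ and then $c$ so small that $nK_1\le c_0$ and

$$\sum_jh_j\sqrt{d_j}\le b.\tag{6.6}$$

*Step 2: the null law.* Take orthonormal vectors $e_*,e_0,e_1,\dots$, and let $\xi_i$ be independent and uniform on $[-1,1]$. Put $\sigma_j^2=h_j/\sqrt{d_j}$. For a sign sequence $s$, define

$$\xi=\sum_j\sigma_j\sum_{i\in I_j}\xi_ie_i,\qquad\bar s=\sum_j\sigma_j\sum_{i\in I_j}s_ie_i,\qquad\eta_s=\langle\bar s,\xi\rangle .$$

By (6.6), each of $\|\xi\|^2$, $\|\bar s\|^2$ and $|\eta_s|$ is at most $b$. The law of $\eta_s$ does not depend on $s$. The function $q(y)=\Pr(|y-\eta_s|\le\frac12-b)$ has integral $1-2b$. It equals one for $|y|\le\frac12-2b$ and vanishes for $|y|>\frac12$.

Define a law $\mu$ on $B$ as a mixture of two components.

- With probability $1-2b$, let $X=\sqrt2\,Ue_0+\xi$, where $U$ is uniform on $[-\frac12+b,\frac12-b]$ and independent of $\xi$.
- With probability $2b$, let $X=\sqrt2\,U'e_0$, where $U'$ has density $(1-q)/(2b)$ on $[-\frac12,\frac12]$.

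Let $u_s$ be $e_0/\sqrt2+\bar s$ plus the positive multiple of $e_*$ that makes it a unit vector. For every $s$, the variable $\langle u_s,X\rangle$ is uniform on $[-\frac12,\frac12]$. Put $P_0=\mu\otimes\mu$.

*Step 3: the alternatives.* First suppose that $\Delta$ has a bounded density, which we allow to be supported in $[-a-b,a+b]^2$. Put

$$g_w(x,y)=\Delta(\langle u_{w^1},x\rangle,\langle u_{w^2},y\rangle),\qquad P_w=(1+g_w)P_0 .$$

This is a bounded probability law whose projection along $(u_{w^1},u_{w^2})$ is $Q$.

Since $a+b=\frac12-3b$, the function $g_w$ vanishes unless both $x$ and $y$ come from the first component of $\mu$. On that event the two variables $U$ have joint density one on $[-\frac12+b,\frac12-b]^2$. This square contains the support of $\Delta(\cdot+\eta_w)$, where $\eta_w=(\eta_{w^1},\eta_{w^2})$ is formed from two independent copies of $\xi$. Therefore

$$K(w,w')=\mathbb E\int_{\mathbb R^2}\Delta(z+\eta_w)\Delta(z+\eta_{w'})\,dz=\frac1{4\pi^2}\int|\hat\Delta(\omega)|^2\,\mathbb Ee^{i\omega\cdot(\eta_w-\eta_{w'})}d\omega .$$

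We have $(\sin y/y)^2\le(1+y^2/3)^{-1}$. This follows from $\sin y/y\le e^{-y^2/6}$ when $|y|\le\pi$, and from $|\sin y|\le1$ otherwise. So if the keys are far at level $j$, then

$$|K(w,w')|\le\frac1{4\pi^2}\int|\hat\Delta(\omega)|^2\prod_{i=1}^2\Big(1+\frac{4h_j^2\omega_i^2}{3d_j}\Big)^{-d_j/8}d\omega .\tag{6.7}$$

The right side is at most $K_j$, because $(1+y/d)^d$ increases in $d$ and $d_j\ge16$. Thus Lemma 6.3 applies.

For general $\Delta$, convolve it with smooth probability densities supported in $[-b,b]^2$ and shrinking to the origin. This preserves the zero marginals and the lower bound $-1$, and does not increase $|\hat\Delta|$. So the same $d_j$ and $P_0$ work for every approximation.

For each approximation, $P_w-P_0$ is the image of $\Delta$, times the law of two copies $\xi,\xi'$, under the continuous map

$$(z,\xi,\xi')\mapsto\big(\sqrt2(z_1-\eta_{w^1})e_0+\xi,\ \sqrt2(z_2-\eta_{w^2})e_0+\xi'\big).$$

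Hence each $P_w$ converges weakly to a bounded law with projection $Q$, and the mixtures $\mathbb E_wP_w^{\otimes n}$ converge weakly as well. Total variation is lower semicontinuous, so the conclusion of Lemma 6.3 passes to the limit. This proves $n^*(Q)\ge c\Lambda^{-2}$.

*Step 4: comparison of $\Lambda$ and $\tau$.* Let $f_h=Q*\phi_h$. The uniform marginals give $f_h^0\le1$ and $f_h\le1/h$. For $22\le y\le1/h$, let

$$G=\{f_h>y\},\qquad u=h\sqrt{y/11}\in[\sqrt2h,1],$$

and let $G'$ be the $u$-neighbourhood of $G$.

If $|z'-z|\le u$, then $\phi_u(z'-\cdot)\ge e^{-1}(h/u)^2\phi_h(z-\cdot)$. Hence on $G'$ we have $f_u\ge11/e>4\ge4f_u^0$, and so $f_u\le4(\sqrt{f_u}-\sqrt{f_u^0})^2$. A $N(0,(u^2-h^2)I_2)$ vector has length at most $u$ with probability greater than $1/3$. Thus

$$\int_{\{f_h>y\}}f_h\le3\int_{G'}f_u\le12H_u(Q)^2\le\frac{C\tau^2}{yh^2}.$$

Integration over $y$ gives $\int_{\{f_h>22\}}f_h^2\le C\tau^2h^{-2}\log(e/h)$. On $\{f_h\le22\}$ we have $(f_h-f_h^0)^2\le C(\sqrt{f_h}-\sqrt{f_h^0})^2$. Therefore

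$$\|\Delta*\phi_h\|_2\le C\tau h^{-1}\sqrt{\log(e/h)} .$$

Also $\|\Delta*\phi_h\|_2^2\le\|\Delta*\phi_h\|_1\|\Delta*\phi_h\|_\infty\le2/h$. Use this last bound for $h\le\tau^2/2$ and the preceding one otherwise. We obtain $\Lambda\le C\tau\log^{3/2}(e/\tau)$, which completes the proof. $\square$

**Proof of Theorem 3.3:** Put $\nu=2-2/\max(p,2)$, so that $\rho_n=n^{-\beta/(2\beta+2\nu)}$.

*Upper bound.* Let $l$ satisfy (A1)–(A3), and write $\tau=\tau(P)$. Average the finite difference in (A2) over $v\sim N(0,h^2I_2)$. Since $\|\Delta*\phi_{kh}\|_p\le\|\Delta*\phi_h\|_p$ for $k\ge1$, this gives

$$\|\Delta\|_p\le2^m\|\Delta*\phi_h\|_p+CLh^\beta .\tag{6.8}$$

For $h\le1$, Cauchy–Schwarz and (A1) give

$$\|\Delta*\phi_h\|_1\le2\tau/h,\qquad\|\Delta*\phi_h\|_2\le2\sqrt L\,\tau/h .$$

Moreover,

$$\|\Delta*\phi_h\|_\infty\le\|\phi_{h/\sqrt2}\|_2\,\|\Delta*\phi_{h/\sqrt2}\|_2\le C\tau/h^2 .$$

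Interpolation yields $\|\Delta*\phi_h\|_p\le C\tau h^{-\nu}$. Taking $h=(\tau/2)^{1/(\beta+\nu)}$ in (6.8), we get $\rho\le C\tau^{\beta/(\beta+\nu)}$. Thus Theorem 3.1 applies when $\rho$ is a sufficiently large multiple of $\rho_n$.

*Lower bound.* Let $h=n^{-1/(2\beta+2\nu)}$ and let $c_1\le1$ be small. Fix nonzero smooth functions $\psi$ and $\chi$, supported in $[-\frac14,\frac14]$ and bounded by one in absolute value, with $\psi$ odd and $\chi$ even.

For $p>2$ take

$$\Delta(s,t)=\epsilon\,\psi(s/h)\psi(t/h),\qquad\epsilon=c_1h^{\beta-2/p}\le1 .$$

Then $\|\Delta\|_2\le\epsilon h$ and $|\hat\Delta(\omega)|\le\epsilon h^4|\omega_1\omega_2|$. Hence $\|\Delta*\phi_u\|_2\le C\epsilon\min(h,h^4/u^3)$.

For $p\le2$ take

$$\Delta(s,t)=\epsilon\,\chi(s)\chi(t)\sin(s/h)\sin(t/h),\qquad\epsilon=c_1h^\beta .\tag{6.9}$$

The rapid decay of $\hat\chi$ gives, for every $N$,

$$\int_{|\omega_1|\le1/(2h)}|\hat\Delta|^2\le C_N\,\epsilon^2h^N .\tag{6.10}$$

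Hence $\|\Delta*\phi_u\|_2\le C\epsilon(h+e^{-u^2/(8h^2)})$.

In both cases $1+\Delta$ is the density on $[-\frac12,\frac12]^2$ of a law $Q\in\mathcal Q_{1/4}$, and $\|\Delta\|_p\asymp c_1h^\beta=c_1\rho_n$. The left side of (A2) is at most

$$Cc_1h^\beta\min(1,|v|/h)^m\le Cc_1|v|^\beta .$$

So (A1) and (A2) hold for small $c_1$. Integrating the bounds on $\|\Delta*\phi_u\|_2$ gives $\Lambda(Q)\le Cc_1h^{\beta+\nu}=Cc_1/\sqrt n$. For small $c_1$, Theorem 3.2 gives $n^*(Q)>n$. $\square$

**Proof of Theorem 4.1:** Put $\bar h=n^{-1/(2\beta+2+2/\kappa)}$, so that $\rho_n=\bar h^\beta$.

*Step 1: the permutation quantile.* Suppose that $\{X_i\}$ and $\{Y_i\}$ have cost at most $D$ at bandwidth $h$. Take $V=1$ in (6.3). By (6.2), the permuted sample satisfies

$$S_\infty(h)^2\le Ch^{-2}\sup_l\mathbb E_l\sup_{z,r}e_W(z,r).$$

For fixed $W$, rectangles select at most $n^4$ pairs of nonempty sets of row and column items. Each pair defines a $2\times2$ table. By Lemma 6.1(b), we may apply Lemma 6.2(ii) to $G=\frac n4\sup_{z,r}e_W-\log(2n^4)$. Thus, with permutation probability at least $1-e^{-x}$,

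$$S_\infty(h)^2\le C\,\frac{D+\log(2n)+x}{nh^2}.\tag{6.11}$$

*Step 2: the cost of a Gaussian sample.* Let $h\in(\bar h/2,\bar h]$ be dyadic and $k=\lceil h^{-2/\kappa}\rceil$. In the eigenbasis of the covariance operator, take

$$t^2=c_2/k,\qquad\gamma_j=t^2\min\{1,(j/k)^\kappa\}.$$

Then $v(X)\le Cc_2k^{-1-\kappa}\sum_jb_jZ_j^2$, where $b_j=\min\{1,(k/j)^\kappa\}$ and the $Z_j$ are independent standard normal variables. We have

$$\mathbb E\exp\Big(\frac14\sum_jb_jZ_j^2\Big)\le\exp\Big(\frac12\sum_jb_j\Big)\le e^{Ck}.$$

So for small $c_2$, the inequality $v(X)\le h^2/2$ fails with probability at most $e^{-k}$. Also $\sum_j\log(t^2/\gamma_j)=\kappa\log(k^k/k!)\le\kappa k$. Both samples therefore have cost at most $Ck$ with probability at least $1-2ne^{-k}$, which tends to one.

On this event, (6.11) with $x=\log(4/(\alpha h))$ shows that, for large $n$, $\Psi$ rejects whenever $S_\infty(h)>C_1\rho_n$, for a constant $C_1$.

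*Step 3: power.* Let $l$ satisfy (A1)–(A3), with $\rho$ a large multiple of $\rho_n$. By (6.8) and (A1), there is $z$ with

$$\Big|\sqrt{f_{l,h}(z)}-\sqrt{f^0_{l,h}(z)}\Big|\ge c\rho .$$

At this fixed $l$ and $z$,

$$\mathbb E\Big(\sqrt{\hat f_{l,h}(z)}-\sqrt{f_{l,h}(z)}\Big)^2\le\frac{\operatorname{Var}\hat f_{l,h}(z)}{f_{l,h}(z)}\le\frac1{nh^2}.$$

Each marginal estimator is at most $1/h$, and its square root has mean squared error at most $1/(nh)$. So the square root of their product has mean squared error $O(1/(nh^2))$. Since $1/(nh^2)=o(\rho_n^2)$, we have $S_\infty(h)>C_1\rho_n$ with probability tending to one, uniformly over the class.

*Step 4: the lower bound.* Now let $h=\bar h$, $\epsilon=c_1h^\beta$ with $c_1\le1$, and $h_j=2^{-j}$. Put

$$K_j=\epsilon^2h^2\min(1,h^2/h_j^2),$$

and define $d_j$ by (6.5). We have $nK_1\le4c_1^2h^{2-2/\kappa}\le c_0$ for small $c_1$.

Let $Z_0,Z_1,\dots$ be the standardized principal component scores of $X$, in decreasing order of eigenvalue. For a sign sequence $s$, put

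$$Z(s)=\sqrt{2/3}\,Z_0+\sum_{j\ge1}\frac{h_j}{\sqrt{d_j}}\sum_{i\in I_j}s_iZ_i\sim N(0,1).$$

Define $Z'(s)$ from $Y$ in the same way. With $\psi$ as in the preceding proof, let

$$P_0=\mu_1\otimes\mu_2,\qquad g_w=\epsilon\,\psi(Z(w^1)/h)\,\psi(Z'(w^2)/h).$$

Since $\psi$ is odd, $P_w=(1+g_w)P_0$ has marginals $\mu_1,\mu_2$.

If $s,s'$ differ in at least a quarter of $I_j$, the correlation of $Z(s)$ and $Z(s')$ lies in $[1/3,1-h_j^2/2]$. Their joint density is then at most $1/h_j$, so

$$|\mathbb E\,\psi(Z(s)/h)\psi(Z(s')/h)|\le\min(h,h^2/h_j).$$

Thus $K(w,w')\le K_j$ for keys far at level $j$, and Lemma 6.3 applies.

It remains to check that $P_w\in\mathcal G(c\rho_n)$. With $y_j=h/h_j$, formula (6.5) gives

$$1+d_1+\dots+d_j\le Cj^2+Ch^{-2/\kappa}\log(1+y_j^2).$$

Hence $Z(s)=\langle u_s,X\rangle$ for a vector $u_s$ satisfying

$$\|u_s\|^2\le C+C\sum_jh_j^2(1+d_1+\dots+d_j)^\kappa\le C+C\sum_jy_j^{-2}\log^\kappa(1+y_j^2)\le C .$$

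The last sum is bounded uniformly in $h$, because $y_j$ is geometric and $\kappa>1$. The coefficient of $Z_0$ bounds $\|u_s\|$ away from zero. The same statements hold for $Y$, and the constants do not depend on $c_1$.

Normalize the two vectors, and denote their original norms by $r_1,r_2$. The projection of $P_w$ along them has density

$$r_1r_2\,\varphi_1(r_1s)\varphi_1(r_2t)\{1+\epsilon\,\psi(r_1s/h)\psi(r_2t/h)\}.$$

This satisfies (A1) for large $L$, (A2) for small $c_1$, and (A3) with $\rho\asymp\epsilon$. $\square$

**Proof of Theorem 4.2:** The argument adapts the correlation bounds used in low degree analysis (see Brennan et al., 2021).

Take $\Delta$ from (6.9) with $h=n^{-\theta/\beta}$, so that $\epsilon=c_1n^{-\theta}$. For every $p$ and small $c_1$, it satisfies (A1)–(A3) with $\rho\asymp n^{-\theta}$. Use the construction of Steps 2 and 3 in the proof of Theorem 3.2, with a single block having $h_1=\sqrt h$ and $d_1=\lceil h^{-1/2}\rceil$. Condition (6.6) holds for large $n$. We obtain laws $P_w\in\mathcal A(cn^{-\theta})$ with $|g_w|\le\epsilon$.

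For far keys, (6.7) and (6.10) give $|K(w,w')|\le C_Nh^N+2^{-d_1/8}$ for large $n$. Keys fail to be far with probability at most $2e^{-d_1/8}$, and always $|K|\le1$. Hence

$$\zeta_n:=(\mathbb EK(w,w')^2)^{1/2}=O(n^{-N})\quad\text{for every }N .$$

The number $\zeta_n$ is the Hilbert–Schmidt norm of the operator $\mathbb E_w\,g_w\otimes g_w$ on $L_2(P_0)$. Therefore

$$\mathbb E_w\Big(\int ug_w\,dP_0\Big)^2\le\zeta_n\|u\|^2\qquad\text{for all }u\in L_2(P_0).\tag{6.12}$$

Let $Z_1,\dots,Z_n$ be independent with law $P_0$. Independently for each $i$, let $Z_i'=Z_i$ with probability $1-\epsilon$. Otherwise draw $Z_i'$ afresh from $(1+g_w/\epsilon)P_0$. Then the $Z_i'$ are independent with law $P_w$.

Write the Hoeffding decomposition of the statistic under $P_0$ as

$$U_0=\mathbb EU_0+\sum_{r=1}^k\sum_{|I|=r}u_r(Z_I),\qquad\operatorname{Var}U_0=\sum_{r=1}^k\binom nr\|u_r\|^2 .$$

Here each $u_r$ is symmetric and has zero $P_0$-integral in each argument. Put $D_I=u_r(Z_I')-u_r(Z_I)$ for $|I|=r$. Degeneracy gives $\mathbb Eu_r(Z_I')u_r(Z_I)=(1-\epsilon)^r\|u_r\|^2$, so

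$$\mathbb ED_I^2\le\{(1+\epsilon)^r+1-2(1-\epsilon)^r\}\|u_r\|^2\le C\epsilon\|u_r\|^2 .$$

For distinct $I,I'$ of size $r$, degeneracy gives $\mathbb ED_ID_{I'}=\mathbb Eu_r(Z'_I)u_r(Z'_{I'})$. Integrate out one index of $I\setminus I'$ and one of $I'\setminus I$, and apply Cauchy–Schwarz. Since $dP_w/dP_0\le2$,

$$|\mathbb ED_ID_{I'}|\le2^r\Big\|\int u_r(\cdot,z)g_w(z)\,P_0(dz)\Big\|^2 .$$

By (6.12), the average of the right side over $w$ is at most $2^r\zeta_n\|u_r\|^2$. Summing over $I,I'$, and then over the $k$ orders, gives

$$\mathbb E_w\mathbb E(U_1-U_0)^2\le C(\epsilon+n^k\zeta_n)\operatorname{Var}U_0\le Cn^{-\theta}\operatorname{Var}U_0 .$$

Some key $w$ satisfies the same bound, and we take $P=P_w$. $\square$
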